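\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ob}{\overline{\theta}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The Brownian unicycle density from its moments,\\ with the sharp worst-case error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an explicit convergent formula for the probability density of the configuration of a Brownian unicycle. The linear speed is any bounded function of time, the angular speed is any integrable function of time, and the linear and angular noises are independent, with continuous positive intensities. Martinelli computed all the moments for time-dependent speeds, but did not recover the density from them. Our formula is linear in the exact moments of degree at most $N$ in the position and of frequency at most $N$ in the orientation. Its error is at most $\exp[-(\Gamma-o(1))N^{2/3}]$, uniformly in the angular speed. The constant is explicit: in Martinelli's model $\Gamma=\frac34(2K_\theta s)^{1/3}$, where $K_\theta s$ is the variance of the orientation. Both the power $2/3$ and the constant $\Gamma$ are sharp in the worst case over all angular speeds, with no bound on their size. No linear rule based on these moments improves them, and no rule at all does so if the angular speed may be random. As an application, we show that the Gram--Charlier series of the position density, with a fixed and sufficiently large reference variance, has worst-case error $\exp[-\Theta(\sqrt N)]$, and we compute the constant.
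\end{abstract}
{\bf Keywords:} Brownian motion, Unicycle, Fokker--Planck equation, Moment problem, Optimal recovery, Localization.

\tableofcontents

\section{Introduction}

A particle that advances along a randomly rotating axis is a basic model of self-propelled motion, and its displacement is not Gaussian. Exact low-order moments are known for constant propulsion \cite{Hag11}, for time-dependent propulsion \cite{Bab14} and for chiral particles in a trap \cite{Pat26}. When the force and the torque are constant, the characteristic function of the planar motion can be expanded in generalized Mathieu functions \cite{Kur17}.

The same equations describe the odometry error of a wheeled robot. In that setting they have been studied through the Fourier transform on the group of rigid motions \cite{Zho03} and through Gaussian approximations in exponential coordinates \cite{Lon12}. Exact kernels on this group are derived in \cite{Agr09,Dui07}. Like the expansion in \cite{Kur17}, these kernels come from the spectral analysis of one fixed operator, so they require constant coefficients.

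For arbitrary time-dependent speeds, the most complete result that we know is due to Martinelli \cite{Mar15}. He expresses every moment of the Brownian unicycle as a sum of multiple integrals over the noise-free trajectory, and he regards the full list of moments as the solution of the Fokker--Planck equation. This leaves two questions open. How is the density obtained from the moments? How accurately is it determined by finitely many of them? Both matter in localization, where a filter needs a density and only finitely many moments can be propagated.

In this paper we answer both questions. Our model (section \ref{SecModel}) has bounded linear speed, integrable angular speed and two independent noises with continuous positive intensities. It contains the model solved in \cite{Mar15}. In section \ref{SecPdf} we write the density as the limit of explicit linear combinations of the moments of order at most $N$, and we prove that the worst-case error over all angular speeds is
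\[
\exp\left[-(\Gamma+o(1))N^{2/3}\right],
\]
with $\Gamma$ given in (\ref{EqConstants}). We also prove that this exponent is the best possible among linear rules, and among all rules when random angular speeds are admitted. The lower bound uses rapidly oscillating angular speeds. In section \ref{SecApp} we evaluate $\Gamma$ for two odometry models and compare our formula with the Gram--Charlier series. Section \ref{SecConclusion} concludes, and the appendices contain the longer proofs.

Several of our tools come from earlier work. Conditioning on the orientation to obtain a Gaussian position is used in \cite{Bau12}. Closed equations for mixed polynomial and trigonometric moments are used in \cite{Jas21,Pat26}. Re-expanding a truncated Taylor series in a conformal variable is classical, and its optimality in weighted classes of analytic functions is studied by Costin and Dunne \cite{Cos20}. The use of an auxiliary exponential weight in analytic continuation goes back to Carleman. Moment matching is a standard source of lower bounds for Gaussian mixtures \cite{Wu20}, and Chebyshev nodes serve this purpose in \cite{Jun26}. Our fast steering limits are relaxed controls in the sense of Young \cite{You69}.

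The closest recovery theorem that we know is the exact exponent obtained in \cite{Tua26} for a class of Gaussian location mixtures, whose components share one covariance. For the unicycle the conditional covariance is random and can be nearly singular. Our main technical step is a sharp bound for the characteristic function in a complex sector, which holds uniformly in the angular speed (Lemma \ref{LemSector}).

\section{Stochastic motion model}\label{SecModel}

The robot has position $(x,y)$ and orientation $\theta$. After a rigid motion of the plane, it starts from $x=y=\theta=0$. On a fixed interval $[0,T]$ it obeys
\begin{equation}\label{EqModel}
\left[
\begin{array}{rl}
dx=&\cos\theta\,[v(t)\,dt+\alpha(t)\,dW^r]\\
dy=&\sin\theta\,[v(t)\,dt+\alpha(t)\,dW^r]\\
d\theta=&\omega(t)\,dt+\beta(t)\,dW^\theta
\end{array}
\right.
\end{equation}
where, throughout the paper:
\begin{itemize}
\item $W^r$ and $W^\theta$ are independent standard Wiener processes;
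\item the linear speed $v$ is deterministic, measurable and bounded;
\item the intensities $\alpha$ and $\beta$ are deterministic, continuous and strictly positive on $[0,T]$;
\item the angular speed $\omega$, which we call the \emph{steering}, is any integrable function.
\end{itemize}
The model solved in \cite{Mar15} is parametrized by the curve length $s$. It is the case $T=s$, $v=1$, $\alpha^2=K_r$, $\beta^2=K_\theta$.

We keep $T,v,\alpha,\beta$ fixed. Constants and $o(1)$ terms may depend on them, but never on the steering. A \emph{random steering} takes finitely many values and is independent of the two noises. Its moments and its density are the corresponding finite averages.

Mean values are denoted by $\av{\cdot}$. We write $\theta=\ob+B$, with $\ob(t)=\int_0^t\omega$ and $B(t)=\int_0^t\beta\,dW^\theta$, and we set
\begin{equation}\label{EqConstants}
a=\int_0^T\alpha^2dt,\qquad c=\frac12\int_0^T\alpha\beta\,dt,\qquad d=\int_0^T|v|\,dt,\qquad
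\Gamma=\frac32\left(\frac{c^2}{a}\right)^{1/3}.
\end{equation}
The last constant arises from the identity
\begin{equation}\label{EqMin}
\min_{k>0}\left(ck+\frac{N^2}{2ak^2}\right)=\Gamma N^{2/3},
\qquad\text{attained at } k_*=\left(\frac{N^2}{ac}\right)^{1/3}.
\end{equation}
We seek the density $P(x,y,\theta)$ of the configuration at time $T$, with $\theta$ taken modulo $2\pi$.

\section{Computation of the probability density}\label{SecPdf}

\subsection{Moments and characteristic function}

As in \cite{Mar15}, let $u=x+iy$ and $w=x-iy$. Our data are the moments
\[
M_{p,q,\ell}=\av{u^pw^qe^{i\ell\theta}},\qquad p,q\ge0,\quad \ell\in\mathbb Z,
\]
evaluated at time $T$ unless stated otherwise. For $\ell=0$ they are the moments in \cite[eq.~(17)]{Mar15}. For general $\ell$ they are values of the generating function of the moments in \cite[eq.~(18)]{Mar15}, since $M_{p,q,\ell}=e^{i\ell\ob}\sum_r (i\ell)^r\av{u^pw^qB^r}/r!$.

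They can also be computed directly. As functions of time, by It\^o's formula, they satisfy
\begin{align}\label{EqRecursion}
\dot M_{p,q,\ell}={}&\left(i\ell\omega-\tfrac12\ell^2\beta^2\right)M_{p,q,\ell}
+v\left[pM_{p-1,q,\ell+1}+qM_{p,q-1,\ell-1}\right]\\
&+\tfrac12\alpha^2\left[p(p-1)M_{p-2,q,\ell+2}+2pqM_{p-1,q-1,\ell}+q(q-1)M_{p,q-2,\ell-2}\right],\nonumber
\end{align}
with initial value $1$ if $p=q=0$ and $0$ otherwise. This system is triangular in $p+q$ and preserves $p-q+\ell$. Hence $O(N^3)$ successive one-dimensional quadratures give the whole array
\[
\mathbf M_N=\left(M_{p,q,\ell}\right)_{p+q\le N,\ |\ell|\le N}.
\]

For $k\in\mathbb C$ and $\phi\in\mathbb R$, define
\[
F(k,\phi,\ell)=\av{\exp\left[ik(x\cos\phi+y\sin\phi)+i\ell\theta\right]}.
\]
Given the path $B$, the position is Gaussian. Its component in the direction $\phi$ has mean and variance
\[
U=\int_0^Tv\cos(\theta-\phi)\,dt\in[-d,d],\qquad V=\int_0^T\alpha^2\cos^2(\theta-\phi)\,dt\in[0,a].
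\]
It follows that $F$ is entire in $k$ and that
\begin{equation}\label{EqF}
F(k,\phi,\ell)=\av{e^{ikU-k^2V/2+i\ell\theta(T)}}
=\sum_{p,q\ge0}\frac{(ik/2)^{p+q}}{p!\,q!}\,e^{-i(p-q)\phi}M_{p,q,\ell}.
\end{equation}
With the notation $z_+=\max(z,0)$, it also follows that
\begin{align}
\log|F(k,\phi,\ell)|&\le d|k|+\tfrac a2\left(-\Re k^2\right)_+,\label{EqCrude}\\
\Pr(|u|>N)&\le4\exp\left[-(N/\sqrt2-d)^2/(2a)\right]\qquad(N\ge\sqrt2\,d).\label{EqTail}
\end{align}
We need two finer bounds, which are proved in appendix \ref{AppF}.

\begin{lemma}\label{LemSector}
For all $\delta,\varepsilon>0$ there is $K_0$ such that, for every steering and all $\phi,\ell$,
\[
|F(k,\phi,\ell)|\le e^{-c|\Re k|+\varepsilon|k|}\qquad\text{whenever }|k|\ge K_0\text{ and }\Re k^2\ge\delta|k|^2 .
\]
\end{lemma}

\begin{lemma}\label{LemReal}
There are $C,c'>0$ such that $|F(k,\phi,\ell)|\le Ce^{-c'(k+|\ell|)}$ for every steering, all $\phi,\ell$ and all real $k\ge0$.
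\end{lemma}

By Lemma \ref{LemReal}, the density exists and is real analytic. In polar coordinates $x+iy=\rho e^{i\chi}$ it is
\begin{equation}\label{EqInversion}
P=\frac1{(2\pi)^3}\sum_{\ell\in\mathbb Z}e^{-i\ell\theta}\int_0^\infty\!\!\int_0^{2\pi}F(k,\phi,\ell)\,e^{-ik\rho\cos(\phi-\chi)}\,k\,d\phi\,dk .
\end{equation}

\subsection{Computation of the density from finitely many moments}

The series in (\ref{EqF}) cannot be integrated term by term in (\ref{EqInversion}). We therefore replace each power $k^j$ by a suitable function $\Psi_{N,j}(k)$ and truncate the integral. The result is
\begin{equation}\label{EqPN}
P_N=\frac1{4\pi^2}\sum_{p+q\le N}\ \sum_{|\ell|\le N}\frac{(-1)^qM_{p,q,\ell}}{2^{p+q}\,p!\,q!}\,
e^{-i(p-q)\chi-i\ell\theta}\int_0^{k_N}\Psi_{N,p+q}(k)\,J_{p-q}(k\rho)\,k\,dk
\end{equation}
where:
\begin{itemize}
\item $J_n$ is the Bessel function of the first kind, $k_N=\Gamma N^{2/3}/c$ and $A=a(1+N^{-1/3})$;
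\item on the unit disc $|\zeta|<1$, with the principal square root,
\[
\kappa(\zeta)=2\sqrt{\frac NA}\,\frac{\zeta}{\sqrt{1-\zeta^4}},\qquad
H(\zeta)=\frac{1-\zeta^2}{1+\zeta^2},\qquad
Q(\zeta)=\exp\left[\frac N2H(\zeta)-c\,\kappa(\zeta)\right];
\]
\item for $k>0$, the point $\zeta_k=e^{-\tau(k)}$, with $\tau(k)=\frac12\arsinh\frac{2N}{Ak^2}$, is the solution of $\kappa(\zeta)=k$ in $(0,1)$;
\item $\Psi_{N,j}(k)=Q(\zeta_k)\,\mathcal T_N[\kappa^j/Q](\zeta_k)$, and $\mathcal T_N$ denotes the Taylor polynomial of degree $N$ at $\zeta=0$.
\end{itemize}
The functions $\Psi_{N,j}$ are elementary and involve the model only through $a$ and $c$. The two speeds enter (\ref{EqPN}) only through the moments. The following theorem is proved in appendix \ref{AppUpper}.

\begin{theorem}\label{ThmUpper}
Under the assumptions of section \ref{SecModel}, as $N\to\infty$,
\[
\sup_\omega\Big(\|P-P_N\|_\infty+\|P-\mathbf 1_{\rho\le N}P_N\|_1\Big)\le\exp\left[-(\Gamma-o(1))N^{2/3}\right].
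\]
\end{theorem}

In particular $P=\lim_NP_N$ for every steering. Integration over $\theta$ removes all the terms with $\ell\ne0$. So the density of the position is recovered at this rate from the moments $\av{u^pw^q}$, $p+q\le N$, alone.

\subsection{Optimality of the error exponent}

The next theorem shows that the information lost in (\ref{EqPN}) is absent from the moments themselves. This remains so however many functions of the orientation are included. The proof is in appendix \ref{AppLower}.

\begin{theorem}\label{ThmLower}
Under the assumptions of section \ref{SecModel}, for every $\varepsilon>0$ there is $N_0$ with the following property. Let $N\ge N_0$, and take any finite list of moments $\av{u^pw^qg(\theta)}$ in which $p+q\le N$ and each $g$ is a Borel function of polynomial growth on $\mathbb R$. Then there are two random steerings that agree exactly on every moment of the list, and whose densities $P,P'$ satisfy
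\[
\min\left(\|P-P'\|_1,\ \|P-P'\|_\infty\right)\ge\exp\left[-(\Gamma+\varepsilon)N^{2/3}\right].
\]
All the values of the two random steerings are smooth and have $\ob(T)=0$.
\end{theorem}

Since $\ob(T)=0$, the list may contain the moments $\av{u^pw^qB^r}$ of \cite{Mar15}, with $p+q\le N$ and $r$ as large as one wishes.

Fix either the $L^1$ or the $L^\infty$ norm. A \emph{rule} is a map $\mathcal A$ from arrays $\mathbf M_N$ to functions of the configuration. It may depend on $N,T,v,\alpha,\beta$, but not on the steering. Define
\[
E_N=\inf_{\mathcal A}\ \sup_{\text{random }\omega}\|P-\mathcal A(\mathbf M_N)\|,\qquad
E_N^{\rm lin}=\inf_{\mathcal A\text{ linear}}\ \sup_{\text{deterministic }\omega}\|P-\mathcal A(\mathbf M_N)\| .
\]

\begin{corollary}\label{CorMinimax}
In both norms, $\displaystyle\lim_{N\to\infty}N^{-2/3}\log E_N=\lim_{N\to\infty}N^{-2/3}\log E_N^{\rm lin}=-\Gamma$.
\end{corollary}

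\begin{proof}
The error of a linear rule on a random steering is at most its largest error on the values of that steering. Hence $E_N\le E_N^{\rm lin}$, and Theorem \ref{ThmUpper} bounds $E_N^{\rm lin}$ from above. Now apply Theorem \ref{ThmLower} to the list $\mathbf M_N$. Every rule returns the same function for the two random steerings, so $E_N\ge\frac12\|P-P'\|$.
\end{proof}

\section{Accuracy for odometry models and for Gaussian expansions}\label{SecApp}

\subsection{Two odometry models}

In the model of \cite{Mar15} we have $a=K_rs$ and $c=\frac s2\sqrt{K_rK_\theta}$. Therefore
\[
\Gamma=\tfrac34\,(2K_\theta s)^{1/3}.
\]
The exponent depends only on the variance of the orientation, and it is the same for every $K_r>0$. In general, the Cauchy--Schwarz inequality gives $\Gamma\le\frac34(2\int_0^T\beta^2dt)^{1/3}$, with equality exactly when $\alpha/\beta$ is constant.

Consider next a differential drive, as in \cite{Lon12,Zho03}, with wheel radius $R$ and axle length $b$. Suppose that the two wheel angles carry independent Brownian errors with the same variance $K_wt$. The sum and the difference of these errors are independent. So (\ref{EqModel}) holds with $\alpha=R\sqrt{K_w/2}$ and $\beta=R\sqrt{2K_w}/b$, and
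\[
\Gamma=\tfrac34\left(4K_wR^2T/b^2\right)^{1/3}.
\]

\subsection{The Gram--Charlier series}

The classical way to turn moments into a density is to expand around a fixed Gaussian. Let $P^{\rm pos}=\int P\,d\theta$, choose $\sigma>0$, and write
\begin{equation}\label{EqGC}
e^{\sigma^2k^2/2}F(k,\phi,0)=\sum_{n\ge0}f_n(\phi)k^n .
\end{equation}
The Gram--Charlier sum $S_N$ is the inverse Fourier transform of $e^{-\sigma^2k^2/2}\sum_{n\le N}f_n(\phi)k^n$. It equals $e^{-\rho^2/(2\sigma^2)}$ times a polynomial of degree at most $N$ in $(x,y)$, and it is linear in the position moments of order at most $N$. Appendix \ref{AppGC} proves the following.

\begin{proposition}\label{PropGC}
Under the assumptions of section \ref{SecModel}, for every fixed $\sigma^2>a/2$,
\[
\sup_\omega\|P^{\rm pos}-S_N\|_1=\exp\left[-\left(c/\sigma+o(1)\right)\sqrt N\right].
\]
\end{proposition}

Thus this series also converges for every steering, but more slowly. To guarantee an error $e^{-L}$ it needs moments of order $(1+o(1))(\sigma L/c)^2$ as $L\to\infty$. Formula (\ref{EqPN}) needs only order $(1+o(1))(L/\Gamma)^{3/2}$.

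\section{Conclusion}\label{SecConclusion}

We obtained the density of the Brownian unicycle (\ref{EqModel}) from its moments, for time-dependent speeds and positive noise intensities. The worst-case error of the formula is $\exp[-(\Gamma+o(1))N^{2/3}]$. No linear rule has a better exponent, and no rule at all does when the steering may be random.

These statements are asymptotic in $N$ and assume exact moments. The lower bound relies on fast oscillations of the steering. A bound on $|\omega|$, or a nonlinear rule restricted to deterministic steerings, may allow a smaller error, and we make no claim about those cases.

\appendix

\section{Estimates of $F(k,\phi,\ell)$}\label{AppF}

Take $\int_0^t\beta^2$ as a new time variable. This replaces $(v,\omega,\alpha,\beta)$ by $(v/\beta^2,\omega/\beta^2,\alpha/\beta,1)$. It preserves our assumptions and leaves $F,a,c,d$ unchanged. So in this appendix $\beta=1$, the process $B$ is a standard Brownian motion, and $c=\frac12\int_0^T\alpha\,dt$. Let $\alpha_-$ and $\alpha_+$ be the minimum and the maximum of $\alpha$, and let $v_+=\sup|v|$.

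\subsection{Proof of Lemma \ref{LemSector}}

Since $F(-k,\phi,\ell)=F(k,\phi+\pi,\ell)$, we may take $k=Ke^{i\psi}$ with $|\psi|<\pi/4$ and $\cos2\psi\ge\delta$. We split time into short blocks and compare each block with a harmonic oscillator whose centre moves arbitrarily.

\paragraph{Separation into blocks.}
Fix $L\ge\sqrt2/\alpha_-$. Put $t_j=jL/K$ for $0\le j\le J=\lfloor KT/L\rfloor$, and condition on $B(t_0),\dots,B(t_J)$ and $B(T)$. The factor $e^{i\ell\theta(T)}$ in (\ref{EqF}) is then a constant of modulus one. The pieces of $B$ between consecutive conditioning times are independent bridges, so the conditional mean of $e^{ikU-k^2V/2}$ is a product. Since $\Re k^2\ge0$, the last interval $[t_J,T]$ contributes a factor of modulus at most $e^{Lv_+}$.

On a block $[t_j,t_{j+1}]$ put $t=t_j+\tau/K$. Then
\[
\theta(t)-\phi+\pi/2=h(\tau)+K^{-1/2}b(\tau),
\]
where $b$ is a standard Brownian bridge on $[0,L]$. The real function $h$ is determined by $\phi$, the steering and the conditioning. Let $Y=K^{1/2}\sin(h+K^{-1/2}b)$. The block contributes the factor $\av{e^S}$, where
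\[
S=ie^{i\psi}K^{-1/2}\int_0^LvY\,d\tau-\frac{e^{2i\psi}}2\int_0^L\alpha^2Y^2d\tau,\qquad |e^S|\le e^{Lv_+}.
\]

\paragraph{Comparison with a quadratic functional.}
Let $\varsigma(\tau)=1$ where $\cos h(\tau)\ge0$ and $\varsigma(\tau)=-1$ elsewhere. With $\|\cdot\|$ the norm of $L^2[0,L]$, set
\[
g=\varsigma K^{1/2}\sin h,\qquad Z=g+b,\qquad z=\alpha(t_j)^2e^{2i\psi},\qquad S_0=-\tfrac z2\|Z\|^2 .
\]
We have $1-|\cos h|\le|\sin h|=K^{-1/2}|g|$. Taylor's formula therefore gives, pointwise,
\[
|\varsigma Y-Z|\le K^{-1/2}\left(|g||b|+\tfrac12b^2\right)\le K^{-1/2}\left(|Z||b|+\tfrac32b^2\right).
\]
Fix $R>0$. On the event $\sup|b|\le R$ we obtain $\|\varsigma Y-Z\|\le K^{-1/2}(R\|Z\|+\frac32R^2\sqrt L)$. Since $v$ is bounded and $\alpha$ is uniformly continuous, on this event
\[
|S-S_0|\le\epsilon_K\left(1+\|Z\|^2\right),
\]
where $\epsilon_K\to0$ as $K\to\infty$, and $\epsilon_K$ does not depend on $h,j,\psi$. Also $\Re S_0\le-\frac12\delta\alpha_-^2\|Z\|^2$. Hence, on the same event,
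\[
|e^S-e^{S_0}|\le\epsilon_K\left(1+\|Z\|^2\right)\exp\left[\epsilon_K-\left(\tfrac12\delta\alpha_-^2-\epsilon_K\right)\|Z\|^2\right],
\]
which tends to zero uniformly in $\|Z\|$. Off the event, $|e^S-e^{S_0}|\le e^{Lv_+}+1$. Letting first $K\to\infty$ and then $R\to\infty$, we get
\begin{equation}\label{EqCompare}
\sup_{h,j,\psi}\left|\av{e^S}-\av{e^{S_0}}\right|\longrightarrow0\qquad(K\to\infty,\ L\text{ fixed}).
\end{equation}

\paragraph{The quadratic functional.}
In the orthonormal sine basis of $L^2[0,L]$, the coordinates of $b$ are independent centred Gaussians with variances $\lambda_n=L^2/(\pi n)^2$. Let $g_n$ be the real coordinates of $g$. Then
\[
\av{e^{S_0}}=\prod_{n\ge1}(1+z\lambda_n)^{-1/2}\exp\left[-\frac{z\,g_n^2}{2(1+z\lambda_n)}\right].
\]
Each exponential has modulus at most one, because
\[
\Re\frac z{1+z\lambda_n}=\frac{\Re z+|z|^2\lambda_n}{|1+z\lambda_n|^2}>0 .
\]
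This removes all dependence on the steering. Next, $\prod_n(1+z\lambda_n)=\sinh(L\sqrt z)/(L\sqrt z)$, and $|\sinh\xi|\ge e^{\Re\xi}/4$ when $\Re\xi\ge1$. By our choice of $L$,
\[
\left|\av{e^{S_0}}\right|\le2\sqrt{L\alpha_+}\,e^{-L\alpha(t_j)\cos\psi/2}.
\]
The right side has a positive lower bound independent of $K,j,\psi$. By (\ref{EqCompare}), for large $K$ the same estimate holds for $|\av{e^S}|$ with $3$ in place of $2$.

\paragraph{Product over the blocks.}
Multiplying these estimates and removing the conditioning, we find
\[
\log|F|\le Lv_++\frac{KT}L\log\left(3\sqrt{L\alpha_+}\right)-\frac{K\cos\psi}2\sum_{j<J}\alpha(t_j)\frac LK .
\]
Choose $L$ so large that the second term is at most $\varepsilon K/2$. The Riemann sum tends to $2c$ as $K\to\infty$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{LemReal}}

Lemma \ref{LemSector} and the bound $|F|\le1$ on the real axis give $|F|\le C_1e^{-ck/2}$ for all $k\ge0$.

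Let $\Delta=T/(1+k)$ and $\xi=B(T)-B(T-\Delta)$. On $[T-\Delta,T]$ write
\[
B(t)=B(T-\Delta)+\xi\,\frac{t-T+\Delta}\Delta+\text{bridge}.
\]
The variable $\xi$ is centred Gaussian with variance $\Delta$, and it is independent of the bridge and of the earlier path. Condition on these two. The integrand in (\ref{EqF}) is then entire in $\xi$ and bounded in the strip $|\Im\xi|\le1$. We may therefore move the Gaussian integral to the line $\Im\xi=1$ if $\ell\ge0$, and to $\Im\xi=-1$ otherwise.

On that line $|e^{i\ell\theta(T)}|=e^{-|\ell|}$, and the modulus of the Gaussian density gains the factor $e^{1/(2\Delta)}$. On $[T-\Delta,T]$ we have $|\cos(\theta-\phi)|\le\cosh1<2$, while the earlier path contributes a factor of modulus at most one. Thus
\[
|F|\le\exp\left[-|\ell|+\frac1{2\Delta}+\Delta\left(2kv_++2k^2\alpha_+^2\right)\right]\le e^{C_2(1+k)-|\ell|}.
\]
Take the geometric mean of the two bounds, with a weight $\gamma\in(0,1)$ on the second one so small that $\gamma C_2<(1-\gamma)c/2$. This proves the lemma. \qed

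\subsection{A matching lower estimate}

Appendices \ref{AppLower} and \ref{AppGC} use the following counterpart of Lemma \ref{LemSector}. Its statement is also invariant under the change of time.

\begin{lemma}\label{LemOU}
Let $V_0=\int_0^T\alpha^2\sin^2B\,dt$. Then $\av{e^{-k^2V_0/2}}\ge e^{-(c+o(1))k}$ as $k\to+\infty$.
\end{lemma}

\begin{proof}
Consider the measure under which $B$ has drift $-k\alpha B$. Under it, $B(t)$ is centred with variance
\[
s_k(t)=\int_0^t\exp\left(-2k\int_{t'}^t\alpha\right)dt' .
\]
By Girsanov's theorem, its relative entropy with respect to Wiener measure is $\frac12k^2\int_0^T\alpha^2s_k\,dt$. Changing measure, and using Jensen's inequality and $\sin^2B\le B^2$, we get
\[
\log\av{e^{-k^2V_0/2}}\ge-k^2\int_0^T\alpha^2s_k\,dt .
\]
We have $ks_k\le1/(2\alpha_-)$, and $ks_k(t)\to1/(2\alpha(t))$ for $t>0$. By dominated convergence the right side is $-(c+o(1))k$.
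\end{proof}

\section{Estimate of $P-P_N$}\label{AppUpper}

We prove Theorem \ref{ThmUpper}. All the estimates are uniform in $\omega,\phi,\ell$, and we omit these arguments. The function
\[
G(\zeta)=F(\kappa(\zeta))/Q(\zeta)
\]
is analytic in the unit disc, and $F(k)=Q(\zeta_k)G(\zeta_k)$. Define
\[
F_N(k)=Q(\zeta_k)\,\mathcal T_N[G](\zeta_k)\qquad\text{for }0<k\le k_N,\ |\ell|\le N,
\]
and $F_N=0$ otherwise. Since $\kappa(0)=0$, in this range $F_N$ is obtained from the series in (\ref{EqF}) by dropping the terms with $p+q>N$ and replacing $k^{p+q}$ by $\Psi_{N,p+q}(k)$. Moreover,
\[
\int_0^{2\pi}e^{-in\phi}e^{-ik\rho\cos(\phi-\chi)}d\phi=2\pi(-i)^nJ_n(k\rho)e^{-in\chi},\qquad i^{p+q}(-i)^{p-q}=(-1)^q .
\]
So $P_N$ is exactly (\ref{EqInversion}) with $F_N$ in place of $F$, and it remains to estimate $F-F_N$.

\paragraph{A bound for $G$ on a circle.}
Fix $0<\eta<c^2/(4a\Gamma^2)$ and let $\tau_0=\eta N^{-1/3}$. We claim that, for large $N$,
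\begin{equation}\label{EqCircle}
\log|G(\zeta)|\le(c+d)\,\eta N^{2/3}\qquad\text{on }|\zeta|=e^{-\tau_0}.
\end{equation}
By definition,
\begin{equation}\label{EqLogG}
\log|G|=\log|F(\kappa)|+c\,\Re\kappa-\tfrac N2\Re H .
\end{equation}
Both $H$ and $1/H$ have positive real part in the disc, and $A\kappa^2=N(1/H-H)$. Hence $N\Re H\ge A(-\Re\kappa^2)_+$, and (\ref{EqCrude}) gives
\begin{equation}\label{EqGCrude}
\log|G|\le(c+d)|\kappa|-\tfrac a2N^{-1/3}\left(-\Re\kappa^2\right)_+ .
\end{equation}
This proves (\ref{EqCircle}) at the points where $|\kappa|\le\eta N^{2/3}$.

At the other points write $\zeta=e^{-\tau_0-i\varphi}$ and $D=\sinh(2\tau_0+2i\varphi)$. Then
\[
\kappa^2=\frac{2N}{AD},\qquad |D|^2=\sinh^22\tau_0+\sin^22\varphi,\qquad \Re D=\sinh2\tau_0\,\cos2\varphi .
\]
From $|D|\ge2\tau_0$ we get $|\kappa|\le N^{2/3}/\sqrt{a\eta}$. From $|\kappa|>\eta N^{2/3}$ we get $|D|\le2N^{-1/3}/(a\eta^2)$. In particular $|\cos2\varphi|\ge\frac12$ for large $N$, so $|\Re D|\ge\tau_0$ and
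\[
\frac{|\Re\kappa^2|}{|\kappa|^2}=\frac{|\Re D|}{|D|}\ge\delta,\qquad\text{where }\delta=\frac{a\eta^3}2 .
\]
Two cases remain.
\begin{itemize}
\item If $\Re\kappa^2\le-\delta|\kappa|^2$, then (\ref{EqGCrude}) gives $\log|G|\le|\kappa|\,(c+d-\frac12a\delta\eta N^{1/3})$, which is negative for large $N$.
\item If $\Re\kappa^2\ge\delta|\kappa|^2$, then (\ref{EqLogG}) and Lemma \ref{LemSector} give $\log|G|\le\varepsilon|\kappa|\le\varepsilon N^{2/3}/\sqrt{a\eta}$ for any fixed $\varepsilon>0$ and large $N$. We take $\varepsilon=c\eta\sqrt{a\eta}$.
\end{itemize}
This proves (\ref{EqCircle}).

\paragraph{The error for $k\le k_N$ and $|\ell|\le N$.}
Let $\tau=\tau(k)$. For large $N$,
\[
\tau\ge\tau(k_N)=(1+o(1))\frac{c^2}{a\Gamma^2}N^{-1/3}\ge2\tau_0 .
\]
Cauchy's estimates on the circle in (\ref{EqCircle}) give
\[
\left|G(\zeta_k)-\mathcal T_N[G](\zeta_k)\right|\le e^{(c+d)\eta N^{2/3}}\sum_{j>N}e^{-j(\tau-\tau_0)}
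\le\tau_0^{-1}e^{(c+d+1)\eta N^{2/3}-N\tau}.
\]
Since $H(\zeta_k)=\tanh\tau\le\tau$, we have $0<Q(\zeta_k)\le e^{N\tau/2-ck}$. Consequently
\begin{equation}\label{EqLowError}
|F(k)-F_N(k)|\le\tau_0^{-1}\exp\left[(c+d+1)\eta N^{2/3}-\left(ck+\tfrac12N\tau\right)\right].
\end{equation}
We check that $ck+\frac12N\tau\ge(\Gamma-o(1))N^{2/3}$ uniformly in $k$. This is clear if $\tau\ge2\Gamma N^{-1/3}$. Otherwise the relation $\sinh2\tau=2N/(Ak^2)$ gives $\tau=(1+o(1))N/(ak^2)$ uniformly, and (\ref{EqMin}) applies. Now $F_N$ does not depend on $\eta$, and $\eta$ can be arbitrarily small. So (\ref{EqLowError}) yields
\begin{equation}\label{EqLowFinal}
\sup_{k\le k_N,\ |\ell|\le N}|F-F_N|\le\exp\left[-(\Gamma-o(1))N^{2/3}\right].
\end{equation}

\paragraph{Summation over all frequencies.}
We insert $|F-F_N|$ in (\ref{EqInversion}) and distinguish three ranges.
\begin{itemize}
\item The range $k\le k_N$, $|\ell|\le N$ contributes at most a power of $N$ times the bound (\ref{EqLowFinal}).
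\item By Lemma \ref{LemSector}, the range $k>k_N$, $|\ell|\le N$ contributes at most $(2N+1)e^{-(c-o(1))k_N}$, and $ck_N=\Gamma N^{2/3}$.
\item By Lemma \ref{LemReal}, the range $|\ell|>N$ contributes $O(e^{-c'N})$.
\end{itemize}
This proves the bound on $\|P-P_N\|_\infty$. Finally,
\[
\|P-\mathbf 1_{\rho\le N}P_N\|_1\le2\pi^2N^2\|P-P_N\|_\infty+\Pr(|u|>N),
\]
and (\ref{EqTail}) completes the proof. \qed

\section{Construction of two steerings with equal moments}\label{AppLower}

We prove Theorem \ref{ThmLower}. Add the constant $1$ to the list of moments. Let $\mathcal S$ be the set of smooth steerings with $\ob(T)=0$. For $\omega\in\mathcal S$, let $\mathbf m(\omega)$ be the vector of the real and imaginary parts of the listed moments.

\paragraph{A one-parameter family of limits.}
Let $r=\cos\gamma\in[-1,1]$. Divide $[0,T]$ into $4m$ equal intervals, and consider the step function that runs cyclically through the four values $\pm\frac\pi2\pm\frac\gamma2$. Modify it on a set of measure at most $1/m$ to obtain a smooth function $\ob_m$ that vanishes at $0$ and at $T$. Let $\omega_{r,m}\in\mathcal S$ be its derivative. As $m\to\infty$,
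\[
e^{i\ob_m}\to0\qquad\text{and}\qquad e^{2i\ob_m}\to-r
\]
in the weak-$*$ topology of $L^\infty[0,T]$.

Given $B$, the variable $u$ is Gaussian. Its conditional mean $u_0=\int ve^{i(\ob_m+B)}dt$ tends to $0$. The conditional mean of $|u-u_0|^2$ equals $a$, and that of $(u-u_0)^2$ equals
\[
\int_0^T\alpha^2e^{2i(\ob_m+B)}dt\longrightarrow-r\int_0^T\alpha^2e^{2iB}dt .
\]
These conditional quantities are uniformly bounded, and $\theta(T)=B(T)$ does not depend on $r$ or $m$. By Wick's formula and dominated convergence,
\begin{equation}\label{EqPoly}
\mathbf m(\omega_{r,m})\longrightarrow\mathbf m_\infty(r),\quad\text{a polynomial in $r$ of degree at most }N/2 .
\end{equation}
Put $X=a^{-1}\int_0^T\alpha^2\cos2B\,dt\in[-1,1]$, so that $V_0=a(1-X)/2$. The conditional variance of $x$ tends to $a(1-rX)/2$. Hence, for real $k$ and $\lambda=ak^2/4$, along the steerings $\omega_{r,m}$,
\begin{equation}\label{EqLimitF}
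F(k,0,0)\longrightarrow f(r)=\av{e^{-\lambda(1-rX)}} .
\end{equation}

\paragraph{A functional that cancels the moments.}
Let $n$ be the least even integer greater than $N/2$, and let $r_j=\cos(\pi j/n)$. For a function $\Phi$ on $[-1,1]$ define
\[
\Lambda\Phi=\frac1{2n}\sum_{j=0}^{2n-1}(-1)^j\Phi(r_j).
\]
For an integer $l$, the average $\frac1{2n}\sum_j(-1)^je^{il\pi j/n}$ is $1$ if $l\equiv n\pmod{2n}$ and $0$ otherwise. So $\Lambda$ vanishes on polynomials of degree less than $n$, and $\Lambda\mathbf m_\infty=0$ by (\ref{EqPoly}).

The modified Bessel functions satisfy $e^{z\cos\gamma}=\sum_lI_l(z)e^{il\gamma}$, and $I_l(z)=I_{-l}(z)\ge0$ for even $l$ and real $z$. Therefore
\begin{equation}\label{EqLambdaF}
\Lambda f\ge2e^{-\lambda}\av{I_n(\lambda X)} .
\end{equation}
Debye's formula \cite[eq.~10.41.3]{DLMF} states that, as $n\to\infty$, uniformly in $z>0$,
\[
I_n(z)=(1+o(1))\,\frac{\exp\left[\sqrt{n^2+z^2}-n\arsinh(n/z)\right]}{\sqrt{2\pi}\,(n^2+z^2)^{1/4}} .
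\]
The expression in brackets equals $z$ at $n=0$, and its derivative in $n$ is $-\arsinh(n/z)\ge-n/z$. It is therefore at least $z-n^2/(2z)$.

Let $\epsilon=N^{-1/3}$, and restrict the mean in (\ref{EqLambdaF}) to the event $X\ge1-\epsilon$. Since $\lambda(1-X)=k^2V_0/2$, we obtain for large $N$
\[
\Lambda f\ge\frac23\,(n^2+\lambda^2)^{-1/4}\exp\left[-\frac{n^2}{2\lambda(1-\epsilon)}\right]\left(\av{e^{-k^2V_0/2}}-e^{-\epsilon\lambda}\right).
\]
Choose $k=k_*$ from (\ref{EqMin}). Then $\epsilon\lambda$ is of order $N$, and $n^2/(2\lambda)=(1+o(1))N^2/(2ak_*^2)$. Lemma \ref{LemOU} and (\ref{EqMin}) give
\begin{equation}\label{EqGap}
\Lambda f\ge\exp\left[-(\Gamma+o(1))N^{2/3}\right].
\end{equation}
This bound does not depend on the list of moments.

\paragraph{Exact matching.}
Now fix $N$. Consider the signed measures on $\mathcal S$
\[
\nu_m=\frac1{2n}\sum_{j=0}^{2n-1}(-1)^j\delta_{\omega_{r_j,m}} .
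\]
They have total variation at most one. As $m\to\infty$, we have $\int\mathbf m\,d\nu_m\to0$ and $\int F(k_*,0,0)\,d\nu_m\to\Lambda f$.

The linear span of $\mathbf m(\mathcal S)$ has finite dimension. Choose $\omega^1,\dots,\omega^h\in\mathcal S$ whose moment vectors form a basis of it. Then $\int\mathbf m\,d\nu_m=\sum_le_{m,l}\,\mathbf m(\omega^l)$ with real coefficients $e_{m,l}\to0$. For large $m$, the measure $\nu=\nu_m-\sum_le_{m,l}\delta_{\omega^l}$ has total variation at most $2$ and satisfies
\[
\int\mathbf m\,d\nu=0,\qquad\left|\int F(k_*,0,0)\,d\nu\right|\ge\tfrac12\Lambda f>0 .
\]
The constant $1$ is in the list, so the positive and negative parts of $\nu$ have the same mass, which lies in $(0,1]$. After normalization they are two random steerings that agree on the whole list. Their values of $\av{e^{ik_*x}}$ differ by at least $\frac12\Lambda f$. Hence $\|P-P'\|_1\ge\frac12\Lambda f$, and (\ref{EqGap}) gives the $L^1$ bound. The $L^\infty$ bound follows from (\ref{EqTail}) and
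\[
\|P-P'\|_1\le2\pi^2N^2\|P-P'\|_\infty+2\sup_\omega\Pr(|u|>N).
\]
This proves Theorem \ref{ThmLower}. \qed

\section{Estimate of $P^{\rm pos}-S_N$}\label{AppGC}

We prove Proposition \ref{PropGC}.

\paragraph{Upper bound.}
Let $n\ge1$, $K=\sqrt n/\sigma$ and $k=Ke^{i\psi}$, and fix $\delta\in(0,1)$. Where $\cos2\psi\ge\delta$, Lemma \ref{LemSector} gives
\[
\log\left|e^{\sigma^2k^2/2}F\right|\le\tfrac n2-(c\sqrt\delta-o(1))K .
\]
Elsewhere (\ref{EqCrude}) gives the bound $\frac12K^2\max(\sigma^2\delta,\,a-\sigma^2)+dK$. This is smaller for large $n$, because the maximum is less than $\sigma^2$. Since $\delta$ is arbitrary, Cauchy's estimate in (\ref{EqGC}) yields
\[
|f_n(\phi)|\le K^{-n}e^{n/2-(c-o(1))K}.
\]
As $se^{(1-s^2)/2}\le1$ for $s\ge0$, we also have
\[
\int_0^\infty(k/K)^ne^{n/2-\sigma^2k^2/2}\,k\,dk=K^2\int_0^\infty\left(se^{(1-s^2)/2}\right)^ns\,ds=O(n).
\]
So the series can be inverted term by term, and its sum is $P^{\rm pos}$. Its $n$-th term $Z_n=S_n-S_{n-1}$ satisfies $\|Z_n\|_\infty\le e^{-(c/\sigma-o(1))\sqrt n}$, uniformly in the steering.

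To pass to the $L^1$ norm, let $\rho_0=\sigma\sqrt n$. By Chebyshev's extremal inequality, a real polynomial of degree at most $n$ that is bounded by $1$ on $[-\rho_0,\rho_0]$ is bounded by $(2\rho/\rho_0)^n$ at $\rho\ge\rho_0$. We apply this to $e^{\rho^2/(2\sigma^2)}Z_n$ along each line through the origin, and obtain
\[
|Z_n|\le\|Z_n\|_\infty\left(2se^{(1-s^2)/2}\right)^n\qquad\text{for }s=\rho/\rho_0\ge1 .
\]
The expression in parentheses is less than one for $s\ge2$. Hence $\|Z_n\|_1\le Cn\|Z_n\|_\infty$, and summation over $n>N$ gives the upper bound.

\paragraph{Lower bound.}
The $L^1$ norm of a function dominates its Fourier transform at every point. We evaluate the transform of $P^{\rm pos}-S_N$ at $\phi=0$ and pass to the limit along the steerings $\omega_{1,m}$ of appendix \ref{AppLower}. By (\ref{EqLimitF}) and the convergence of the moments, for every real $k$,
\[
\sup_\omega\|P^{\rm pos}-S_N\|_1\ge e^{-\sigma^2k^2/2}\left|\sum_{2j>N}\frac{k^{2j}}{2^jj!}\av{(\sigma^2-V_0)^j}\right| .
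\]
A product of cosines of centred, jointly Gaussian variables is an average of cosines of centred Gaussian variables, so its mean is positive. Thus all the moments of $X$ are nonnegative. Since $\sigma^2-V_0=(\sigma^2-a/2)+aX/2$, every term of the sum is nonnegative.

Keep only the first term with $j$ even, and take $k^2=2j/\sigma^2$, so that $k=(1+o(1))\sqrt N/\sigma$. This gives the lower bound
\[
\frac{j^je^{-j}}{j!}\av{(1-V_0/\sigma^2)^j},
\]
in which the prefactor is of order $j^{-1/2}$. Fix $\epsilon\in(0,1)$. We have $1-s\ge e^{-s/(1-\epsilon)}$ for $0\le s\le\epsilon$. As $j$ is even, it follows that
\[
\av{(1-V_0/\sigma^2)^j}\ge\av{e^{-k^2V_0/(2(1-\epsilon))}}-e^{-j\epsilon}.
\]
Apply Lemma \ref{LemOU}, and then let $\epsilon\to0$. This proves the proposition. \qed

\end{document}
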